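# The Price of Empirical Instances in Maximum Entropy Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimax risk classifier (MRC) comes with a bound on its own risk: the maximum entropy over its uncertainty set. With $m$ features and $n$ samples, the bound holds for expectation intervals of width of order $\sqrt{(\log m)/n}$, but it requires one constraint for every possible instance. Practical methods use only the observed instances. This paper determines, up to constants, how much the intervals must then be widened in high dimension. With $K$ labels, the factor is $\Theta(\sqrt{\log K})$ for logistic regression and maximum entropy machines, and $\Theta(K)$ for the published implementation of 0-1-MRCs. Below these thresholds, the reported bound on the error probability can be $0.01$ while every optimal solution has error probability $0.99$, even if the expectations are known exactly. A change in the prediction rule reduces the factor $K$ to $\sqrt{\log K}$.

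## I. Introduction

Maximizing a generalized entropy over a set of distributions is dual to minimizing the worst-case expected loss over that set [3]. Mazuelas, Shen, and Pérez [1] build a framework for classification on this duality. Their uncertainty sets are given by confidence intervals for feature expectations. These sets contain the true distribution with high probability, so the maximum entropy bounds the risk. The intervals do not depend on the number of labels.

That guarantee concerns an optimization problem with one constraint per possible instance, and [1] describes two tractable alternatives. The first fixes the instances' marginal to be the empirical one, and yields L1-regularized logistic regression and maximum entropy machines [4], [5]. The second keeps only the constraints of the training instances, and is used in the experiments of [1]. In both cases the uncertainty set generally excludes the true distribution. For this reason, [1], [2] regard the first alternative as lacking the guarantee, and treat the second as an approximation.

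This paper finds the widths at which the guarantee holds for these methods. The contributions are as follows.

- We prove that the maximum entropy bounds the risk, with no additive slack, once the intervals are widened by the factors in Table I. The factor $\sqrt{\log K}$ suffices for every loss.
- We construct examples showing that these factors are necessary for 0-1-loss and log-loss. In the examples, the exact MRC is accurate and every solution of the tractable problem fails.
- We show that the factor $K$ is caused by a normalization at prediction, and that replacing it by a projection gives $\sqrt{\log K}$.

**Table I. Order of the required width, in units of $\sqrt{(\log m)/n}$**

| Method | General features | One-hot features |
|---|---|---|
| Exact MRC [1] | $O(1)$ | $O(1)$ |
| M1: empirical marginal | $\Theta(\sqrt{\log K})$ | $O(1)$ |
| M2: observed constraints, softmax or projection | $\Theta(\sqrt{\log K})$ | $O(1)$ |
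| M3: observed constraints, normalized 0-1 rule | $\Theta(K)$ | $O(1)$ |

*Notation:* $[N]=\{1,\dots,N\}$; logarithms are natural; $v_+$ and $v_-$ are the positive and negative parts of $v$; $\mathbf e_i$ is a standard basis vector; $\Delta(\mathcal Z)$ is the set of distributions on $\mathcal Z$; $P$ and $P_n$ denote true and empirical averages over instances.

## II. Theoretical Framework

This section recalls the dual problems of [1] and defines the three methods.

### A. Uncertainty sets and dual problems

Let $\mathcal X$ be finite, $\mathcal Y=[K]$ with $K\ge2$, and let $\mathrm p^*$ be the true distribution. A loss is given by a score $L:\Delta(\mathcal Y)\times\mathcal Y\to(-\infty,\infty]$. We assume that $L$ is convex and lower semi-continuous in its first argument, and that $L(\mathrm q,\cdot)$ is finite for some $\mathrm q$. The risk of a rule $\mathrm h$ is $R(\mathrm h)=\mathbb E_{\mathrm p^*}L(\mathrm h(\cdot|x),y)$. The entropy of a distribution is its Bayes risk, and $H(\mathcal U)$ is the maximum entropy over $\mathcal U$.

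Let $\Phi:\mathcal X\times\mathcal Y\to[-1,1]^m$ be a feature mapping and $\tau_\infty=\mathbb E_{\mathrm p^*}\Phi$. For an estimate $\tau$ and a *width* $r>0$, put
$$\mathcal U=\{\mathrm p\in\Delta(\mathcal X\times\mathcal Y):\|\mathbb E_{\mathrm p}\Phi-\tau\|_\infty\le r\}.$$
Let $x_1,\dots,x_n$ be independent instances from $\mathrm p^*$. Let $\mathcal U_{\rm s}$ consist of the distributions in $\mathcal U$ supported on these instances, and $\mathcal U_{\rm x}$ of those whose instances' marginal is the empirical one. Usually $\tau$ is the average $\tau_n$ of $\Phi$ over the $n$ labeled samples. Allowing other estimates covers the case where some instances are unlabeled.

Write $v(x)=(\Phi(x,y)^{\rm T}\mu)_{y\in\mathcal Y}$ and
$$\phi(v)=\min_{\mathrm q\in\Delta(\mathcal Y)}\max_y\{L(\mathrm q,y)+v_y\}.$$
The function $\phi$ is convex, is 1-Lipschitz for $\|\cdot\|_\infty$, and satisfies $\phi(v+a\mathbf 1)=\phi(v)+a$. By [1, Theorems 2 and 5], the maximum entropies over $\mathcal U\supseteq\mathcal U_{\rm s}\supseteq\mathcal U_{\rm x}$, when these sets are nonempty, are obtained by minimizing
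$$\begin{aligned}
F(\mu)&=\max_{x\in\mathcal X}\phi(v(x))-\tau^{\rm T}\mu+r\|\mu\|_1,\\
F_{\rm s}(\mu)&=\max_{i\le n}\phi(v(x_i))-\tau^{\rm T}\mu+r\|\mu\|_1,\\
F_{\rm x}(\mu)&=P_n\phi(v(x))-\tau^{\rm T}\mu+r\|\mu\|_1,
\end{aligned}$$
respectively. The exact MRC, which minimizes $F$, has risk at most $H(\mathcal U)$ whenever $r\ge\|\tau-\tau_\infty\|_\infty$. For features with range of length $d$, [1, Theorem 4] therefore takes
$$r=d\sqrt{\frac{\log(2m/\delta)}{2n}}.\tag{1}$$

### B. Methods based on empirical instances

A vector $\mu$ determines rules through the condition
$$L(\mathrm h(\cdot|x),y)\le\phi(v(x))-v_y(x)\quad\text{for all }x,y.\tag{2}$$
For log-loss, $\phi(v)=\log\sum_ye^{v_y}$ and (2) gives the softmax. For 0-1-loss, $\phi(v)$ solves $\sum_y(v_y+1-\phi(v))_+=1$. Then (2) gives $\mathrm h(y|x)=(v_y(x)+1-\phi(v(x)))_+$, the Euclidean projection of $v(x)$ onto the simplex.

- **M1** minimizes $F_{\rm x}$ and predicts with (2). It is L1-regularized logistic regression for log-loss, and the maximum entropy machine for 0-1-loss.
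- **M2** minimizes $F_{\rm s}$ and predicts with (2). For log-loss, this is the implementation in [1, Algorithms 1 and 3].
- **M3** minimizes $F_{\rm s}$ for 0-1-loss and predicts as in [1, Algorithm 2]:
$$\mathrm h(y|x)=\frac{(v_y(x)+1-\hat\nu)_+}{c_x},\qquad\hat\nu=\max_{i\le n}\phi(v(x_i)).\tag{3}$$
Here $c_x$ is the sum of the numerators, and $\mathrm h(\cdot|x)$ is uniform if $c_x=0$.

For each method, $\hat\mu$ denotes a minimizer, $\hat{\mathrm h}$ the resulting rule, and $\hat H$ the minimum value. Since $F_{\rm x}\le F_{\rm s}\le F$, we have $\hat H\le H(\mathcal U)$. We set
$$\kappa=\sqrt{\log K}\ \text{ for M1 and M2},\qquad\kappa=K\ \text{ for M3}.$$

## III. Performance Guarantees with Empirical Instances

The next result shows that $\hat H$ can bound the risk although the uncertainty set excludes $\mathrm p^*$.

**Theorem 1.** There is an absolute constant $C$ with the following property. Fix a method, $\delta\in(0,1)$, $r>0$, and $r_0\ge0$. With probability at least $1-\delta$, for every $\tau$ with $\|\tau-\tau_\infty\|_\infty\le r_0$ and every minimizer $\hat\mu$,
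$$R(\hat{\mathrm h})\le\hat H+(r^*-r)\|\hat\mu\|_1,\qquad r^*=C\Big(r_0+\kappa\sqrt{\tfrac{\log(2m/\delta)}{n}}\Big).$$
For one-hot mappings $\Phi(x,y)=\mathbf e_y\otimes\Psi(x)$, the same holds with $\kappa=1$.

*Proof:* See Appendix A. ∎

**Corollary 1.** Let $\tau=\tau_n$ and $r\ge C'\kappa\sqrt{\log(2m/\delta)/n}$, for a large enough absolute constant $C'$. Let $\mu_\infty$ minimize $F$ for $\tau=\tau_\infty$ and width zero, with value $H_\infty$. With probability at least $1-\delta$,
$$R(\hat{\mathrm h})\le\hat H\le H_\infty+2r\|\mu_\infty\|_1.$$

*Proof:* By Hoeffding's inequality, $\|\tau_n-\tau_\infty\|_\infty\le r_0=\sqrt{2\log(4m/\delta)/n}$ with probability at least $1-\delta/2$. Apply Theorem 1 with $\delta/2$, and use $\hat H\le F(\mu_\infty)\le H_\infty+(r_0+r)\|\mu_\infty\|_1$. ∎

These are the two bounds for interval estimates in [1, Theorem 4], with the width multiplied by $O(\kappa)$.

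## IV. Lower Bounds on the Width

### A. The factors are necessary

The next result shows that $\kappa$ cannot be reduced.

**Theorem 2.** For each $\varepsilon\in(0,1/2)$ there are $c>0$ and $K_0$ with the following property. Consider M1, M2, or M3 with 0-1-loss, or M1 or M2 with log-loss. Let $K\ge K_0$, $m\ge2$, and
$$\kappa^2\log m\le n\le m^{1/4}.$$
For log-loss, assume also that $n\le K$. There exist $\mathcal X$, $\mathrm p^*$, and $\Phi:\mathcal X\times[K]\to[-1,1]^m$ such that:

1. Every feature has range of length exactly $1$, and $\Phi=0$ almost surely. Thus $\tau_n=\tau_\infty=0$, and we take $\tau=0$.
2. With probability at least $1-\varepsilon$, for every width
$$\frac1n\le r\le c\,\kappa\sqrt{\frac{\log m}{n}}\tag{4}$$
and every minimizer $\hat\mu$,
$$\begin{aligned}
\hat H\le H(\mathcal U)&\le\varepsilon,&R(\hat{\mathrm h})&\ge1-\varepsilon&&\text{for 0-1-loss},\\
\hat H\le H(\mathcal U)&\le\varepsilon\log K,&R(\hat{\mathrm h})&\ge\log K&&\text{for log-loss}.
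\end{aligned}$$

*Proof:* See Appendix B. ∎

For M1 and M2, the construction splits the instances into groups of about $\log K$. The L1 penalty forces every minimizer to record which members of each group were observed, and to encode this record with an error-correcting code. An instance has one wrong label for each record that omits it. At an unobserved instance, one of these labels matches the stored codeword and receives a large score. Since all groups share the features that store the codewords, $\log K$ and $\log m$ multiply.

**Remark 1.** For fixed $\delta$ and large $K$, the range (4) contains the width (1) and any fixed multiple of it. The exact MRC has risk at most $H(\mathcal U)$ in these examples, because $\mathrm p^*\in\mathcal U$. The failure is therefore due only to the omitted instances.

**Remark 2.** Take $m=n^4$ and $K=\lfloor e^{n/\log m}\rfloor$. Label sets of exponential size arise when labels are sequences. Then M1 and M2 fail at a constant width with $m^{1/4}$ samples. At that width, the guarantee for the exact MRC needs only $O(\log m)$ samples.

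### B. Relationship with existing results

It is classical that a regularized empirical loss controls the risk when the penalty dominates a Rademacher complexity [6, Ch. 13]. For two labels or one-hot features, contraction inequalities already give the order in Theorem 1. For general features, vector contraction [7] gives a factor $\sqrt K$. Sampling and covering arguments [8], [9] depend logarithmically on $K$, but have additional factors in $\log n$. The analysis of reduced instance sets in [2] has an error term that grows polynomially with $m$ and $K$.

Theorem 1 removes these additional factors. Its proof combines Maurey's sampling argument, as used in [8], with an idea of Carmon, Livni, and Yehudayoff [12]: the Bregman divergence from a population minimizer is nonnegative, so it obeys multiplicative deviation bounds.

The closest lower bounds come from stochastic convex optimization. Feldman [10] uses maxima over many nearly orthogonal vectors to make empirical minimizers fail, also under L1 regularization. Burla and Livni [11] force all minimizers to fail by linking a record of the sample to a codeword. Appendix B uses both ideas. With $K$ linear pieces, those constructions give failure for about $\log K$ samples. To our knowledge, the product $\log K\log m$, the matching widths across the range of $n$, and the factor $K$ for rule (3) are new.

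## V. Discussion

The results have two practical consequences. First, M2 and M3 solve the same problem and report the same bound. Replacing (3) by the projection lowers the required factor from $K$ to $\sqrt{\log K}$ without changing the learning stage.

Second, unlabeled instances can replace wider intervals. Suppose that $\tau$ is computed from $n_0$ labeled samples. By Theorem 1, a width of order $\sqrt{(\log m)/n_0}$ is valid once there are of order $\kappa^2n_0$ instances. Theorem 2 shows that this number is necessary within its range.

Theorem 2 is a worst-case statement with finely tuned features. It contradicts no theorem of [1], and the experiments there use one-hot features, for which a constant factor suffices. Our constants are large and have not been optimized. For log-loss, the lower bound is proved only for $n\le K$.

## VI. Conclusion

The risk bound of generalized maximum entropy extends to methods that use only the observed instances, but in general not at the same widths. The required factor is of order $\sqrt{\log K}$ for logistic regression and maximum entropy machines. It is of order $K$ for normalized 0-1-MRCs with observed constraints.

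## Appendix A: Proof of Theorem 1

The proof uses the following lemma.

**Lemma 1.** For each $x$, let $g_x:\mathbb R^d\to[0,\infty)$ be convex, vanish at $0$, and be 1-Lipschitz for a seminorm $N_x\le\|\cdot\|_1$. Suppose that $\kappa_0\ge1$ and
$$\mathbb E\,N_x\Big(\sum_{l=1}^s\sigma_l\mathbf e_{i_l}\Big)\le\kappa_0\sqrt s$$
for all $x$, $s$, and $i_1,\dots,i_s$, where the $\sigma_l$ are independent uniform signs. Put $\rho=\kappa_0\sqrt{\log(8d/\delta)/n}$. With probability at least $1-\delta$,
$$Pg_x(\mu)\le24P_ng_x(\mu)+927\rho\|\mu\|_1\quad\text{for all }\mu.$$

*Proof:* Consider first a nested family of subsets of $\mathcal X$, and let $u\ge1$. With probability at least $1-2e^{-u}$, all its members $E$ satisfy
$$P(E)\le4P_n(E)+8u/n.\tag{5}$$
To see this, let $E_l$ be the smallest member with $P(E_l)\ge2^l\cdot8u/n$, if one exists. By Chernoff's bound, $P_n(E_l)\ge P(E_l)/2$ for all $l\ge0$, except with probability $\sum_le^{-2^lu}\le2e^{-u}$. If $2^l\le nP(E)/(8u)<2^{l+1}$, then $E\supseteq E_l$, so $P_n(E)\ge P(E)/4$. This proves (5).

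Let $a_j=2^j\rho$ for $j\ge0$. When $a_j\le1$, put
$$s_j=\lceil8\kappa_0^2(j+1)/a_j^2\rceil,\qquad u_j=s_j\log(8d/\delta).$$
Let $\tilde\theta$ be an average of $s_j$ signed basis vectors. The sets $\{x:g_x(B\tilde\theta)>2a_jB\}$, $B>0$, are nested, because $g_x(B\tilde\theta)/B$ is nondecreasing in $B$. Apply (5) with $u=u_j$ to all these families. Since $s_j\ge j+1$, the total failure probability is at most $\sum_j2(2d)^{s_j}e^{-u_j}\le\delta$.

Now write $\mu=B\theta$ with $\|\theta\|_1=1$. Let $\tilde\theta$ be the average of $s_j$ independent signed basis vectors with mean $\theta$. Symmetrization gives $\mathbb EN_x(\tilde\theta-\theta)\le2\kappa_0/\sqrt{s_j}$. Since $a_j\sqrt{s_j}\ge2\kappa_0+\sqrt{2j\log4}$, the bounded differences inequality gives
$$\mathbb P\{N_x(\tilde\theta-\theta)>a_j\}\le4^{-j}\quad\text{for each }x.$$
Average (5) over $\tilde\theta$ and use $8u_j/n\le72(j+1)4^{-j}$. This yields
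$$P\{g_x(\mu)>3a_jB\}\le4P_n\{g_x(\mu)>a_jB\}+77(j+1)4^{-j}.$$
The same inequality holds for $a_j>1$, because $g_x(\mu)\le B$. Substitute it into
$$Pg_x(\mu)\le3\rho B+\sum_{j\ge0}3a_jB\,P\{g_x(\mu)>3a_jB\}.$$
The lemma follows from $\sum_ja_jB\,\mathbb I\{g>a_jB\}\le2g$ and $\sum_j(j+1)2^{-j}=4$. ∎

*Proof of Theorem 1:* Write $\rho_0=\sqrt{\log(2m/\delta)/n}$. The seminorms $\|v(x)\|_\infty$ of $\mu$ and $\|v(x)-\nu\mathbf 1\|_\infty$ of $(\mu,\nu)$ admit $\kappa_0=\sqrt{2\log(2K)}$, by the maximal inequality for sub-Gaussian variables. For one-hot mappings they admit $\kappa_0=2$. Indeed, they are at most $\|v(x)\|_2+|\nu|$, and each feature is nonzero at one label at most.

**Method M2.** By (2),
$$R(\hat{\mathrm h})\le\hat H+(r_0-r)\|\hat\mu\|_1+P(\phi(v(x))-\hat\nu)_+.\tag{6}$$
Apply Lemma 1 to $g_x(\mu,\nu)=(\phi(v(x)-\nu\mathbf 1)-\phi(0))_+$ at the point $(\hat\mu,\hat\nu-\phi(0))$. This point has L1 norm at most $2\|\hat\mu\|_1$, and $g_x$ vanishes there for all observed $x$. Hence the last term in (6) is $O(\kappa_0\rho_0\|\hat\mu\|_1)$.

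**Method M3.** Rule (3) satisfies $1-\hat{\mathrm h}(y|x)\le\hat\nu-v_y(x)+(c_x-1)_+$. So (6) holds with last term $P(c_x-1)_+$. Also $c_x\le1$ at observed instances. Apply Lemma 1 at the same point to
$$g_x(\mu,\nu)=\frac1K\Big(\sum_y(v_y(x)-\nu+1/K)_+-1\Big)_+,$$
with seminorm $\|v(x)-\nu\mathbf 1\|_1/K$ and $\kappa_0=1$. Since $\phi(0)=1-1/K$, we obtain $P(c_x-1)_+=O(K\rho_0\|\hat\mu\|_1)$.

For one-hot mappings, let $\mathcal G$ be the convex hull of the functions $(\theta^{\rm T}\Psi(x)+a)_+-a_+$ with $\|\theta\|_1\le1$ and $|a|\le1$. Larger values of $|a|$ give no new functions. Splitting $\hat\mu$ by labels shows that
$$(c_x-1)_+=\|\hat\mu\|_1(f(x)-a')_+$$
for some $f\in\mathcal G$ and some real $a'$. Since this vanishes on the sample and $|f|\le1$, we may take $|a'|\le1$. The functions $(f-a')_+$ are bounded by $2$. They have Rademacher complexity $O(\sqrt{\log(2m)/n})$, by two applications of the contraction lemma. The uniform deviation bound [6, Theorem 3.3] gives $P(c_x-1)_+=O(\rho_0\|\hat\mu\|_1)$.

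**Method M1.** Put $f_x(\mu)=\phi(v(x))-\phi(0)$, $e_1=\sqrt{2\log(8m/\delta)/n}$, and $e_2=r_0+e_1$. Let the non-random vector $\mu^\circ$ minimize
$$Pf_x(\mu)-\tau_\infty^{\rm T}\mu+(r+2e_2)\|\mu\|_1.$$
A minimizer exists because $\phi(v)-v_y\ge\min L>-\infty$. By optimality, there are subgradients $\xi_x\in\partial f_x(\mu^\circ)\subseteq[-1,1]^m$ such that
$$(\tau_\infty-P\xi_x)^{\rm T}(\mu-\mu^\circ)\le(r+2e_2)(\|\mu\|_1-\|\mu^\circ\|_1)\quad\text{for all }\mu.\tag{7}$$
Define $D_x(z)=f_x(\mu^\circ+z)-f_x(\mu^\circ)-\xi_x^{\rm T}z\ge0$. Lemma 1 applies to $D_x/2$, and we use it with $\delta/2$. By Hoeffding's inequality, with probability at least $1-\delta/2$,
$$\|(P-P_n)\xi_x\|_\infty\le e_1,\qquad(P-P_n)f_x(\mu^\circ)\le e_1\|\mu^\circ\|_1.$$

Let $z=\hat\mu-\mu^\circ$. From $F_{\rm x}(\hat\mu)\le F_{\rm x}(\mu^\circ)$ and (7),
$$0\le P_nD_x(z)\le(\tau-P_n\xi_x)^{\rm T}z+r(\|\mu^\circ\|_1-\|\hat\mu\|_1)\le3e_2\|\hat\mu\|_1-e_2\|\mu^\circ\|_1.$$
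Therefore $\|\mu^\circ\|_1\le3\|\hat\mu\|_1$, $\|z\|_1\le4\|\hat\mu\|_1$, and $P_nD_x(z)\le3e_2\|\hat\mu\|_1$. Lemma 1 now gives
$$(P-P_n)f_x(\hat\mu)\le e_1\|\mu^\circ\|_1+e_1\|z\|_1+PD_x(z)=O\big((r_0+\kappa_0\rho_0)\|\hat\mu\|_1\big).$$
The result follows because (2) implies $R(\hat{\mathrm h})\le\hat H+(r_0-r)\|\hat\mu\|_1+(P-P_n)f_x(\hat\mu)$. ∎

## Appendix B: Proof of Theorem 2

We need a version of a known property of random sign polytopes [13].

**Lemma 2.** If $0<b\le1/4$ and $4Nb^2e^{-16b^2J}>J\log(3/b)$, there is a set of at most $N$ vectors in $\{\pm1\}^J$ whose convex hull contains $[-b,b]^J$.

*Proof:* Fix $\theta$ with $\|\theta\|_1=1$, and let $E=\{a\in\{\pm1\}^J:\theta^{\rm T}a\ge2b\}$. For independent signs with means $4b\,\mathrm{sign}(\theta_j)$, the variable $\theta^{\rm T}a\le1$ has mean $4b$, so $E$ has probability at least $2b$. The density of this law with respect to the uniform law has second moment at most $(1+16b^2)^J$. By Cauchy–Schwarz, $E$ has uniform probability at least $4b^2e^{-16b^2J}$.

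The L1 sphere has a $b$-net with at most $(3/b)^J$ points. By a union bound, some $N$ sign vectors meet $E$ for every $\theta$ in the net. Their convex hull has support function at least $b\|\theta\|_1$ for every $\theta$, so it contains the cube. ∎

*Proof of Theorem 2:* Throughout, $K_0$ is large in terms of $\varepsilon$, which forces $n$ and $m$ to be large. The symbol $C_\varepsilon$ denotes constants that depend only on $\varepsilon$.

**Step 1: parameters.** Let $M_0=\lceil(8/\varepsilon)\log(4/\varepsilon^2)\rceil$, and choose the following values.

| Case | $M$ | $D$ | $\alpha$ | $A$ |
|---|---|---|---|---|
| M1, M2, 0-1-loss | $\lfloor\log K\rfloor$ | $1$ | $1$ | $6$ |
| M1, M2, log-loss | $\lfloor\log K\rfloor$ | $1$ | $\log K$ | $244\log K$ |
| M3 | $M_0$ | $\lfloor K/2^{M+1}\rfloor$ | $1$ | $6/(\varepsilon D)$ |

In all cases $M\ge M_0$ and $M\log m\le n$. Put
$$J=\Big\lceil\frac{4n}{\varepsilon M}\Big\rceil,\quad s=32M,\quad b=\min\Big\{\frac14,\sqrt{\frac{\log m}{128J}}\Big\},\quad B=2\Big(\alpha+1+\frac{3A}b\Big),$$
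$$T=nK,\qquad\sigma=T^{-3},\qquad\eta=T^{-25},\qquad\Lambda=rB.$$
Then $J\le n$, $JM\le8n/\varepsilon\le T$, and $1/b\le C_\varepsilon\sqrt{n/(M\log m)}$. It follows that $B\le C_\varepsilon\alpha\kappa^{-1}\sqrt{n/\log m}$ in each case. For small $c$, (4) therefore gives
$$\alpha/n\le\Lambda\le\varepsilon\alpha/4.\tag{8}$$

Lemma 2 applies with $N=\lfloor m^{2/3}\rfloor$, since $J^2\le m^{1/2}$, $e^{16b^2J}\le m^{1/8}$, and $b^2\ge1/(128J)$. Let $\mathcal A$ be the resulting set of sign vectors.

For $G\in\{\pm1\}^{s\times M}$ and $I\subseteq[M]$, define the codeword $\chi(I)_k=\prod_{l\in I}G_{kl}$. Choose $G$ so that
$$\chi(I)^{\rm T}\chi(I')\le s/4\quad\text{for all }I\ne I'.\tag{9}$$
The inner product depends only on the symmetric difference. By Hoeffding's inequality, a random $G$ fails (9) with probability at most $2^Me^{-s/32}<1$.

**Step 2: variables and residuals.** Write $\mu=B\theta$. We define linear forms in $\theta$, which will determine the features.

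Reserve one *output* coordinate $\theta_{k,a}$ for each $(k,a)\in[s]\times\mathcal A$, and put
$$w_{jk}=\frac{2s}b\sum_{a\in\mathcal A}a_j\theta_{k,a}\qquad(j\in[J]).$$
An *internal variable* is $T^2$ times a coordinate of $\theta$ reserved for it. Each group $j\in[J]$ has internal variables $u_{jl}$ for $l\in[M]$, internal variables $z'_{jkl}$ for $k\in[s]$ and $0<l<M$, and $4sM$ internal slack variables. The number of reserved coordinates is at most $sN+6sMJ\le m$. Put
$$t=\sum_{i=1}^m\theta_i-\eta\sum_{j,l}u_{jl},\qquad z_{jk0}=t,\qquad z_{jkl}=z'_{jkl}-t\ \ (0<l<M),\qquad z_{jkM}=w_{jk}.$$

For each group, consider the conditions
$$|z_{jkl}-z_{jk,l-1}|\le2u_{jl},\qquad|z_{jkl}-G_{kl}z_{jk,l-1}|\le2(t-u_{jl})\tag{10}$$
for $k\in[s]$ and $l\in[M]$. They amount to $4sM$ linear inequalities. Assign a slack variable to each, and define its *residual* as the right side minus the left side minus the slack.

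The instances are the pairs $x=(j,i)\in[J]\times[M]$. The residuals of $x$ are those of group $j$, together with $u_{ji}-t$. Let $e_x$ be the largest of their absolute values. The coefficients of $t$ lie in $[0,1]$. Since $2s/b\le T^2$, those of each residual are at most $9T^2$ in absolute value.

**Step 3: features and distribution.** At $x=(j,i)$, assign the scores $v_y(x)$ as follows.

- Label $1$ has score $0$.
- Each residual $e$ of $x$ has two *check* labels, with scores $-\alpha t\pm\sigma e$.
- Each $I\subseteq[M]\setminus\{i\}$ has $D$ *trap* labels, with score $-\alpha t+A\big(w_j^{\rm T}\chi(I)/s-t/2\big)$.
- The remaining *filler* labels have score $-\alpha t$.

There are enough labels, and the number $Q$ of check and filler labels satisfies $K/2\le Q<K$. Every score has coefficients in $\theta$ of absolute value at most $B/2$. The identity $v_y(x)=\Phi(x,y)^{\rm T}\mu$ thus defines features with values in $[-1/2,1/2]$.

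Add one more instance $x_0$. At $x_0$ and every label, let each feature equal its previous maximum minus $1$. These values lie in $[-1,-1/2]$, and each feature now has range of length exactly $1$.

Let $\mathrm p^*$ be uniform on $[J]\times[M]$, with label always $1$. This proves assertion 1. The construction does not depend on $r$.

**Step 4: a candidate solution.** Let $S\subseteq[J]\times[M]$ have sections $S_j\subseteq[M]$. We construct $\theta^S\ge0$ with
$$t=1,\qquad u=\mathbf 1_S,\qquad z_{jkl}=\chi(S_j\cap[l])_k.$$
These values satisfy (10), with slacks in $[0,4]$. The internal coordinates then have total mass at most $24sMJ/T^2\le1/2$.

Set the unreserved coordinates to zero. Give the output coordinates the total mass $W\ge1/2$ that makes $t=1$, divided equally among the values of $k$. For each $k$, distribute this mass over $\mathcal A$ with mean $(b/2W)(\chi(S_j)_k)_{j\in[J]}$, which is possible by Lemma 2. Then $w_j=\chi(S_j)$ and $\|\theta^S\|_1=1+\eta|S|$.

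At every $x\in S$, all residuals vanish. By (9), all trap scores at such $x$ are at most $-\alpha-A/4$.

Define $\beta(t)=\beta_0(t)+\Lambda t$, where
$$\beta_0(t)=\tfrac12(1-t)_+\ \text{ for 0-1-loss},\qquad\beta_0(t)=\log(1+QK^{-t})\ \text{ for log-loss}.$$
Let $t_0$ minimize $\beta$. For 0-1-loss, $t_0=1$. For log-loss, $QK^{-t_0}=\Lambda/(\alpha-\Lambda)\in[1/K,1/3]$ by (8), so $t_0\in[1,2]$.

At $\mu=Bt_0\theta^S$, every $x\in S$ satisfies
$$\phi(v(x))+r\|\mu\|_1\le\beta(t_0)+\Lambda\eta(t_0|S|+\sigma).\tag{11}$$
For 0-1-loss, this holds because all wrong labels have score at most $-1$, so $\phi(v(x))=0$. For log-loss, the traps add at most $Ke^{-A/4}=K^{-60}\le T^{-30}\le\Lambda\eta\sigma$ to $\beta_0(t_0)$. Here we used $n\le K$.

Take $S=[J]\times[M]$. At the extra instance, $\phi(v(x_0))\le\phi(0)-B/2\le0$, so the right side of (11) also bounds $F(\mu)$. We have $\beta(t_0)=\Lambda$ for 0-1-loss and $\beta(t_0)\le1/3+2\Lambda$ for log-loss. By (8), $H(\mathcal U)\le\varepsilon\alpha$, as claimed.

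**Step 5: every minimizer nearly satisfies the constraints.** From now on, $S$ is the set of observed instances and $\hat\mu=B\theta$ minimizes $F_{\rm x}$ or $F_{\rm s}$. In both cases, $F_{\rm x}(\hat\mu)\le F_{\rm s}(Bt_0\theta^S)$. Put
$$d_x=\phi(v(x))-\beta_0(t),\qquad\pi=\|\theta\|_1-t=\eta\sum_{j,l}u_{jl}+2\|\theta_-\|_1.$$
Since $\eta T^2\le1$, we have $\pi\ge\|\theta_-\|_1$. Label $1$, the check labels, and the filler labels give
$$\phi(v(x))\ge\tfrac12(1-t+\sigma e_x)_+\quad\text{and}\quad\phi(v(x))\ge\log\big(1+K^{-t}(Q+\sigma^2e_x^2)\big)\tag{12}$$
for 0-1-loss and log-loss, respectively. In particular, $d_x\ge0$. By (11),
$$\big(\beta(t)-\beta(t_0)\big)+P_nd_x+\Lambda\pi\le\Lambda\eta(t_0|S|+\sigma)\le3\Lambda\eta n\le T^{-24}.\tag{13}$$
The three terms on the left are nonnegative. The bound on $\Lambda\pi$ gives
$$\sum_{j,l}u_{jl}\le t_0|S|+\sigma,\qquad\text{every internal variable is at least }-3\eta nT^2\ge-\sigma.\tag{14}$$

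We also have $d_x\le T^{-23}$ for $x\in S$. We claim that
$$|t-t_0|\le\sigma,\qquad e_x\le\sigma\quad\text{for all }x\in S.\tag{15}$$

For 0-1-loss, $\beta(t)-\beta(1)\ge\Lambda|t-1|$, so $|t-1|\le3\eta n\le T^{-24}$. Then (12) gives $\sigma e_x\le2d_x+|t-1|\le3T^{-23}$.

For log-loss, $\beta''\ge K^{-3}$ on $[0,3]$. Convexity and (13) give $|t-t_0|\le\sqrt{2K^3T^{-24}}\le\sigma$. Then (12) gives $d_x\ge\log(1+K^{-4}\sigma^2e_x^2)$, so $e_x^2\le2T^{-13}$. This proves (15) in both cases.

**Step 6: every minimizer stores the codewords.** By (14) and (15), each coordinate of $u-t_0\mathbf 1_S$ is at least $-2\sigma$, and their sum is at most $\sigma$. Hence
$$\|u-t_0\mathbf 1_S\|_1\le5JM\sigma.$$
If $S_j\ne\emptyset$, the inequalities (10) of group $j$ hold up to $2\sigma$. Use the first for $l\notin S_j$ and the second for $l\in S_j$. At step $l$, the error $|z_{jkl}-t_0\chi(S_j\cap[l])_k|$ then grows by at most $2|u_{jl}-t_0\mathbb I\{l\in S_j\}|+4\sigma$. It starts at $|t-t_0|\le\sigma$, so
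$$\|w_j-t_0\chi(S_j)\|_\infty\le15JM\sigma\le1/20.\tag{16}$$

**Step 7: the risk.** Call $(j,i)$ *trapped* if $S_j\ne\emptyset$ and $i\notin S_j$. The observed instances have probability at most $n/(JM)\le\varepsilon/4$. The expected fraction of groups with $S_j=\emptyset$ is at most $e^{-n/J}\le e^{-\varepsilon M/8}\le\varepsilon^2/4$. By Markov's inequality, with probability at least $1-\varepsilon$, the trapped instances have mass at least $1-\varepsilon/2$. This event depends only on $S$.

At a trapped instance, $I=S_j$ indexes $D$ trap labels. By (15) and (16), their score is at least
$$-\alpha(t_0+\sigma)+2A/5.$$
The three cases now follow.

- *M1 and M2 with 0-1-loss.* This score is at least $1$. Hence $\phi(v(x))\ge1$ and $\hat{\mathrm h}(1|x)=0$.
- *M1 and M2 with log-loss.* This score is at least $2\log K$, and so is the loss at label $1$.
- *M3.* By (11), $\hat\nu+\Lambda\|\theta\|_1\le\Lambda(1+3\eta n)$. Since $\|\theta\|_1\ge t\ge1-\sigma$, we get $0\le\hat\nu\le\sigma$. In (3), each of the $D$ labels has numerator at least $2A/5-2\sigma\ge A/3$, while label $1$ has numerator at most $1$. Thus $\hat{\mathrm h}(1|x)\le3/(DA)=\varepsilon/2$.

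Averaging over the trapped instances gives the stated bounds on $R(\hat{\mathrm h})$. ∎
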